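# Outer Approximation and Oracle Complexity for Robust Gas Transport with Additive Compressors on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-integer robust control of stationary gas networks with Weymouth pipes, additive compressors and pressure bounds. Demands and pressure loss coefficients are uncertain, and the uncertainty set is accessed through approximate worst cases. Any number of compressors may lie on cycles, provided that every cycle contains a pipe.

We assign a rank $\tau$ to each rooted network and give an outer approximation method that solves the problem globally, up to a feasibility tolerance $\varepsilon$, with $O(\varepsilon^{-\tau/2})$ worst-case evaluations. If the root pressure may be a decision, this order is optimal on every network. For a fixed root pressure, we characterize the networks whose constraints are quasiconvex for all data. On these, $O(\log(1/\varepsilon))$ evaluations suffice, whereas every other network has instances that require $\Omega(\varepsilon^{-1/2})$.

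Further, for box uncertainty and separable decisions on cactus networks with at most one compressor per cycle, we prove NP-hardness and give an algorithm that is polynomial in the input size and the inverse relative feasibility tolerance.

*Key words and phrases.* robust optimization, gas networks, generalized convexity, outer approximation, oracle complexity.

## 1. Introduction

In robust gas transport, compressor settings have to keep all pressures within their bounds for every realization of the uncertain data. Finding a worst realization for given settings is itself a non-convex problem, so a method should ask for as few worst cases as possible. A compressor that lies on no cycle merely shifts the pressures behind it. A compressor on a cycle also redistributes the flow, which makes the constraints nonlinear in the decisions.

For this reason, active elements on cycles are excluded in the two-stage reformulation of [2], in the gas application of the outer approximation method of [10], and in the recent work [14] on robust network design. The bundle method of [9] allows for non-convexity, but it treats continuous decisions and yields approximately critical points. Monotonicity reduces box uncertainty in the demands to two scenarios [17], which does not cover general uncertainty sets. Scenario generation [4, 12] applies in general, but it has non-convex master problems, and its standard iteration bound has the number of decision variables as the exponent of $1/\varepsilon$.

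Our starting point is the work of Kuchlbauer [8], who extends outer approximation to generalized convex robust problems and applies it to a network whose only compressor lies on a cycle. Combining this case with compressors outside of cycles is left open there. This raises two questions: for which networks does generalized convexity hold, and how many worst cases are needed on all the others?

Our contribution is to answer both for the gas model of [8, 10]. The main result is that a rank $\tau$ of the network determines the number of worst-case evaluations. An outer approximation method with disjunctive linear cuts needs $O(\varepsilon^{-\tau/2})$ of them, without any convexity assumption or constraint qualification (Theorem 4.3). On every single network with $\tau\ge1$, every algorithm needs $\Omega(\varepsilon^{-\tau/2})$ of them if the root pressure may be a decision (Theorem 5.5). One compressor on a cycle together with any number outside of cycles gives $\tau\le1$, so the combination left open in [8] is included.

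For a fixed root pressure, the constraints are quasiconvex for all data exactly on the networks that we call coherent. These are also exactly the networks of logarithmic complexity (Theorem 6.1). On the others, we determine the exponent for a fixed root pressure up to $1/2$. All these bounds count worst-case evaluations and not running time. Running time is addressed for cactus networks in Theorem 7.2.

We use several known ideas. Packing points together with their gradients goes back to Dudley [6] and to Bronshtein and Ivanov [5], and we combine it with Minty's parametrization [11]. Disjunctive linear relaxations of Lipschitz constraints are used in [15]. Hiding a small feasible region is a standard device for lower bounds [13], and the role of the Wheatstone bridge for flow directions is due to Duffin [7]. The new ingredients are a linearization estimate that is uniform in the demands, a packing bound for the singular distance in this estimate, and a construction of hard instances inside any given network.

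We close the introduction with the combinatorial definitions. A *network* is a connected directed graph $\mathcal G=(\mathcal V,\mathcal A)$ with $n$ nodes and a root $r$. Its arcs are divided into a set $\mathcal P$ of $m\ge1$ pipes and a set $\mathcal K$ of compressors. Paths and cycles do not repeat nodes and may use arcs in either direction. We assume throughout that every cycle contains a pipe. Let $\mathcal G/\mathcal K$ arise by contracting all compressors and deleting loops.

**Definition 1.1.** A *route* to $v\in\mathcal V$ is a path in $\mathcal G/\mathcal K$ from the image of $r$ to the image of $v$. As $\mathcal K$ is a forest, a route extends by compressors to a unique $r$–$v$ path of $\mathcal G$. Likewise, an oriented cycle of $\mathcal G/\mathcal K$ extends to a unique cycle of $\mathcal G$. The *signature* of a route or cycle is the vector in $\{0,\pm1\}^{\mathcal K}$ that records which compressors its extension traverses, and in which direction. We write $\Sigma_v$ for the set of signatures of routes to $v$.

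**Definition 1.2.** Let $\mathcal G_v$ be the union of all routes to $v$, and let $L_v\subseteq\mathbb R^{\mathcal K}$ be the span of the signatures of the cycles of $\mathcal G_v$. We set $\tau_v:=\dim L_v$ and call $\tau:=\max_v\tau_v$ the *rank* of the network.

**Definition 1.3.** A network is *coherent* if each $\Sigma_v$ contains at most one nonzero vector.

The rank is at most the number of compressors on cycles. Coherence means that all routes to a node that use any compressor use the same compressors in the same directions.

## 2. Robust gas transport as a nonsmooth MINLP

A *scenario* $u=(d,\lambda)$ consists of balanced demands $d\in\mathbb R^{\mathcal V}$ and pressure loss coefficients $\lambda\in\mathbb R^{\mathcal P}_{>0}$. The continuous decisions $x=(p,\Delta)$ are the root pressure $p$ and the controls $\Delta\in\mathbb R^{\mathcal K}$. As usual, pressure means squared pressure. With $\varphi(t):=t|t|$, the flow $q$ has net inflow $d_v$ at each node $v$, and the pressures satisfy $\pi_r=p$ and

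$$
\pi_v-\pi_{v'}=h_a:=\lambda_a\varphi(q_a)\quad(a=(v,v')\in\mathcal P),\qquad \pi_{v'}-\pi_v=\Delta_a\quad(a=(v,v')\in\mathcal K).
$$

These are the optimality conditions for minimizing $\sum_{\mathcal P}\lambda_a|q_a|^3/3-\sum_{\mathcal K}\Delta_aq_a$ over all flows. The pipe flows determine the compressor flows, so this problem is strictly convex and coercive. Hence there is a unique state, and $\pi_v(x;u)$ is continuous. As in [8], flows are not bounded or restricted in sign.

For given pressure bounds and a nonempty compact set $\mathcal U$ of scenarios, let

$$
V_{v,+1}:=\pi_v-\overline\pi_v,\qquad V_{v,-1}:=\underline\pi_v-\pi_v,\qquad V:=\max_{v,s}V_{v,s},\qquad H(x):=\max_{u\in\mathcal U}V(x;u).
$$

The robust problem is

$$
\min_{x,y}\ C(x,y)\quad\text{s.t.}\quad H(x)\le0,\quad(x,y)\in Z.\tag{P}
$$

Here, $C$ is continuous, and the compact set $Z$ contains all further constraints, including the integrality of $y$. The root pressure is *fixed* if $p$ is constant on $Z$. We let $R$ be an upper bound on $\|\Delta\|_1$ over $Z$, and $\Lambda$ a known upper bound on $\max_a\lambda_a/\min_a\lambda_a$ over $\mathcal U$.

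**Definition 2.1.** An algorithm *$\varepsilon$-solves* (P) if it either correctly reports infeasibility or returns $(x,y)\in Z$ such that $H(x)\le\varepsilon$ and $C(x,y)$ is at most the optimal value of (P), which may be $+\infty$. It accesses $\mathcal U$ only by *oracle calls*. A call at $x$ returns some $u\in\mathcal U$ with $V(x;u)\ge H(x)-\varepsilon/5$.

Except in Section 7, we count oracle calls and assume that all other computations are exact.

Let $E_v$ be the set of pipes of $\mathcal G_v$. The graph $\mathcal G_v$ consists of the blocks of $\mathcal G/\mathcal K$ between the images of $r$ and $v$. Thus, every cycle lies in $\mathcal G_v$ or shares no pipe with it. In particular, two flows with the same demands differ on $E_v$ by a circulation of $\mathcal G_v$.

By a *unit flow* we mean a flow of value one in $\mathcal G_v$ from the image of $r$ to that of $v$. Unit flows and circulations extend uniquely to the compressors, which defines their signatures $\operatorname{sig}(\cdot)$. The signatures of circulations form $L_v$, so the signatures of two unit flows differ by an element of $L_v$. Summing pressure differences gives, for every unit flow $j$ and every circulation $\delta$ of $\mathcal G_v$,

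$$
\pi_v=p+\operatorname{sig}(j)^T\Delta-j^Th,\tag{1}
$$

$$
\delta^Th=\operatorname{sig}(\delta)^T\Delta.\tag{2}
$$

Among flows on $E_v$ that differ by circulations, at most one satisfies (2). Indeed, the difference $\delta$ of two such flows fulfills $\delta^T(h'-h)=0$, and $\varphi$ is strictly increasing.

## 3. A uniform linearization of the pressure

The curvature of $\pi_v$ in $\Delta$ can become arbitrarily large when all flows on a cycle are small. We therefore measure distances after taking square roots. Let $\mathcal C_v:=L_v\cap\{0,\pm1\}^{\mathcal K}$ and

$$
D_v(\Delta,\Delta'):=\max_{c\in\mathcal C_v}\big|\varphi^{-1}(c^T\Delta)-\varphi^{-1}(c^T\Delta')\big|.
$$

The projection onto a suitable set of $\tau_v$ coordinates is injective on $L_v$, so $|\mathcal C_v|\le3^{\tau_v}$. We repeatedly use the elementary inequalities

$$
\tfrac12|t-t'|\,(|t|+|t'|)\le|\varphi(t)-\varphi(t')|\le|t-t'|\,(|t|+|t'|).\tag{3}
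$$

**Lemma 3.1.** *For every $\rho\in\mathbb R^{E_v}_{\ge0}$, there is a convex combination $j$ of routes to $v$ with*

$$
\sum_{a\in E_v}\rho_aj_a\delta_a=0\quad\text{for all circulations }\delta\text{ of }\mathcal G_v.\tag{4}
$$

*If $\rho>0$, then $j$ is the only unit flow with this property.*

*Proof.* Condition (4) characterizes the minimizers of $\sum_a\rho_aj_a^2$ among unit flows. A unit flow decomposes into a convex combination of routes and a sum of cycle flows, all of which agree with it in sign. Removing the cycle flows increases no $|j_a|$. Hence the minimum is attained in the convex hull of the routes. For $\rho>0$, the objective is strictly convex. ∎

**Lemma 3.2.** *Fix a node $v$, a scenario $u$ and a point $x=(p,\Delta)$. For $x'=(p',\Delta')$ and $g\in\mathbb R^{\mathcal K}$, let*

$$
\operatorname{err}(x',g):=\pi_v(x';u)-\pi_v(x;u)-(p'-p)-g^T(\Delta'-\Delta).
$$

*(i) For every $x'$, there is $g\in\operatorname{conv}\Sigma_v$ with $\operatorname{err}(x',g)=0$. In particular, $\pi_v$ is $1$-Lipschitz in $\Delta$ with respect to $\|\cdot\|_1$.*

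*(ii) If $u\in\mathcal U$, there is $g\in\operatorname{conv}\Sigma_v$ such that, with $\kappa:=4m^3\Lambda$,*

$$
|\operatorname{err}(x',g)|\le\kappa\,D_v(\Delta,\Delta')^2\quad\text{for all }x'.
$$

*Proof.* Let $q,q'$ be the flows for $x,x'$, and let $\delta$ be the circulation $q'-q$ on $E_v$. By (1), a unit flow $j$ with signature $g$ satisfies $\operatorname{err}(x',g)=-j^T(h'-h)$.

For (i), write $h'_a-h_a=\rho_a\delta_a$ with $\rho_a\ge0$ and take $j$ from Lemma 3.1.

For (ii), take $j$ from Lemma 3.1 for $\rho_a:=2\lambda_a|q_a|$, which does not depend on $x'$. As $\varphi'$ is $2$-Lipschitz, we have $|h_a'-h_a-\rho_a\delta_a|\le\lambda_a\delta_a^2$. With (4) and $|j_a|\le1$, this gives

$$
|\operatorname{err}(x',g)|\le m\lambda_{\max}\|\delta\|_\infty^2.\tag{5}
$$

Decompose $\delta$ into at most $m$ cycle flows that agree with $\delta$ in sign. Consider one of them, with value $\mu>0$, pipe set $\Gamma$ and signature $c$. By (2),

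$$
\sum_{a\in\Gamma}\lambda_a|q_a|\ge\Big(\lambda_{\min}\sum_{a\in\Gamma}\lambda_aq_a^2\Big)^{1/2}\ge\big(\lambda_{\min}|c^T\Delta|\big)^{1/2},
$$

and the same holds for $q'$ and $\Delta'$. Put $b:=|c^T\Delta|^{1/2}+|c^T\Delta'|^{1/2}$. Since $|\delta_a|\ge\mu$ on $\Gamma$, we obtain from (2) and (3) that

$$
c^T(\Delta'-\Delta)=\sum_{a\in\Gamma}|h'_a-h_a|\ge\frac\mu2\sum_{a\in\Gamma}\lambda_a(|q_a|+|q'_a|)\ge\frac\mu2\sqrt{\lambda_{\min}}\;b.
$$

The left-hand side is positive, and it is at most $D_v(\Delta,\Delta')\,b$ by (3). Hence $\mu\le2D_v(\Delta,\Delta')/\sqrt{\lambda_{\min}}$. Summing over the cycles yields $\|\delta\|_\infty\le2mD_v(\Delta,\Delta')/\sqrt{\lambda_{\min}}$, and the claim follows from (5). ∎

The vector $g$ in (ii) is computed from one convex quadratic flow problem. The estimate does not involve the demands and remains valid where flows vanish.

## 4. An outer approximation algorithm with disjunctive cuts

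Let $\alpha:=\varepsilon/5$ and $\nu:=\sqrt{\alpha/\kappa}$. Given an iterate $x_k=(p_k,\Delta_k)$ with oracle answer $u_k$, choose $(v_k,s_k)$ that attains the maximum in $V(x_k;u_k)$. Let $g_k$ be the vector from Lemma 3.2(ii) for $v_k$, $u_k$ and $x_k$, and put

$$
\ell_k(x):=V(x_k;u_k)+s_k\big(p-p_k+g_k^T(\Delta-\Delta_k)\big).
$$

We impose this linearization only near $\Delta_k$, by the cut

$$
\ell_k(x)\le\alpha\quad\text{or}\quad D_{v_k}(\Delta,\Delta_k)\ge\nu.\tag{6}
$$

As $\mathcal C_{v_k}$ is symmetric, the second alternative holds exactly if $c^T\Delta\ge\varphi(\varphi^{-1}(c^T\Delta_k)+\nu)$ for some nonzero $c\in\mathcal C_{v_k}$. Thus, (6) is a disjunction of at most $3^\tau$ linear inequalities. If $C$ is linear and $Z$ is mixed-integer linear, the master problems below are mixed-integer linear programs.

**Algorithm 1** (outer approximation with disjunctive cuts). For $k=1,2,\dots$:

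1. Minimize $C$ over $Z$ subject to all previous cuts. If this master problem is infeasible, stop and report infeasibility. Otherwise, let $(x_k,y_k)$ be a minimizer.
2. Call the oracle at $x_k$ and obtain $u_k$.
3. If $V(x_k;u_k)\le4\alpha$, stop and return $(x_k,y_k)$.
4. Add the cut (6).

**Lemma 4.1.** *Every $x$ with $H(x)\le0$ satisfies all cuts. Further, if two iterations $l<k$ add cuts for the same pair $(v,s)$, then*

$$
s(g_k-g_l)^T(\Delta_k-\Delta_l)+5\kappa D_v(\Delta_k,\Delta_l)^2\ge\alpha.
$$

*Proof.* Lemma 3.2(ii) gives

$$
\ell_k(x)\le H(x)+\kappa D_{v_k}(\Delta,\Delta_k)^2\quad\text{for all }x,\tag{7}
$$

which proves the first claim. For the second, let $D:=D_v(\Delta_k,\Delta_l)$ and write

$$
s(g_k-g_l)^T(\Delta_k-\Delta_l)=\big[\ell_k(x_k)-\ell_l(x_k)\big]+\big[\ell_l(x_l)-\ell_k(x_l)\big].
$$

The oracle guarantees $\ell_k(x_k)\ge H(x_k)-\alpha$, and likewise for $l$. By (7), each bracket is therefore at least $-\alpha-\kappa D^2$.

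If $D\ge\nu$, then $\alpha\le\kappa D^2$, and the sum is at least $\alpha-5\kappa D^2$. If $D<\nu$, then cut $l$ gives $\ell_l(x_k)\le\alpha$, while $\ell_k(x_k)>4\alpha$. The first bracket then exceeds $3\alpha$, and the second exceeds $-2\alpha$. ∎

It remains to bound the size of a family that is separated in this way. The set $\mathcal C_v$ can have many more than $\tau_v$ elements. We handle this by choosing square-root coordinates that are adapted to each point.

**Lemma 4.2.** *Fix $v$ and write $\tau$ for $\tau_v$. Let $(\Delta_k,g_k)$, $k=1,\dots,N$, satisfy $\|\Delta_k\|_1\le R$, $g_k\in L_v$, $\|g_k\|_\infty\le2$ and*

$$
(g_k-g_l)^T(\Delta_k-\Delta_l)+5\kappa D_v(\Delta_k,\Delta_l)^2\ge\alpha\quad\text{for }k\ne l.\tag{8}
$$

*Then $N\le3^{\tau^2}\big(1+14\sqrt{\tau^{\tau+2}\kappa R/\alpha}\big)^\tau$.*

*Proof.* If $\tau=0$, the left-hand side of (8) vanishes, and $N\le1$. Let $\tau\ge1$. For each $k$, choose a basis $b_1,\dots,b_\tau\in\mathcal C_v$ of $L_v$ that minimizes $\sum_i|b_i^T\Delta_k|$, with signs such that $b_i^T\Delta_k\ge0$. There are at most $3^{\tau^2}$ ordered bases. We fix one and consider only the indices for which it was chosen. Define $z_k\in[0,\sqrt R]^\tau$ by $z_{k,i}^2=b_i^T\Delta_k$.

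Put $A:=\tau^{\tau/2}$. The coordinates of any $f\in L_v$ in this basis have absolute value at most $A\|f\|_\infty$. This follows from Cramer's rule and Hadamard's inequality, applied to a nonsingular $\tau\times\tau$ submatrix of $(b_1,\dots,b_\tau)$.

Let $c=\sum_i\beta_ib_i\in\mathcal C_v$. If $\beta_i\ne0$, then $c$ can replace $b_i$ in the basis, so minimality gives $z_{k,i}\le|c^T\Delta_k|^{1/2}$. Therefore,

$$
|c^T(\Delta_k-\Delta_l)|\le\sum_i|\beta_i|\,|z_{k,i}-z_{l,i}|\,(z_{k,i}+z_{l,i})\le A\|z_k-z_l\|_1\big(|c^T\Delta_k|^{1/2}+|c^T\Delta_l|^{1/2}\big).
$$

By (3), we get $D_v(\Delta_k,\Delta_l)\le2A\|z_k-z_l\|_1$. In the Euclidean norm, this implies

$$
D_v(\Delta_k,\Delta_l)^2\le4\tau A^2\|z_k-z_l\|^2.\tag{9}
$$

Write $g_k=\sum_i\gamma_{k,i}b_i$, where $|\gamma_{k,i}|\le2A$, and set $w_{k,i}:=2\gamma_{k,i}z_{k,i}$. Expanding both sides shows that

$$
(w_k-w_l)^T(z_k-z_l)=(g_k-g_l)^T(\Delta_k-\Delta_l)+\sum_i(\gamma_{k,i}+\gamma_{l,i})(z_{k,i}-z_{l,i})^2.
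$$

Let $M:=21\kappa\tau A^2$, so that $M\ge20\kappa\tau A^2+4A$. By (8) and (9), the last expression is at least $\alpha-M\|z_k-z_l\|^2$. The points $\xi_k:=w_k+2Mz_k$ thus satisfy

$$
(\xi_k-\xi_l)^T(z_k-z_l)\ge\alpha+M\|z_k-z_l\|^2\ge2\sqrt{\alpha M}\,\|z_k-z_l\|.
$$

The first inequality shows $z_k\ne z_l$, and hence $\|\xi_k-\xi_l\|\ge2\sqrt{\alpha M}$. Moreover, $\|\xi_k\|\le(4A+2M)\|z_k\|\le3M\sqrt{\tau R}$. Comparing volumes, there are at most $(1+3\sqrt{\tau MR/\alpha})^\tau$ such points. As $3\sqrt{21}<14$, the claim follows. ∎

**Theorem 4.3.** *On a network of rank $\tau$, Algorithm 1 $\varepsilon$-solves (P) with at most*

$$
1+2n\cdot3^{\tau^2}\Big(1+63\sqrt{\tau^{\tau+2}m^3\Lambda R/\varepsilon}\Big)^{\tau}
$$

*oracle calls.*

*Proof.* By Lemma 4.1, every master problem is a relaxation of (P). Its feasible set is compact, and a returned point satisfies $H\le5\alpha=\varepsilon$. The output is therefore correct.

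Fix one of the $2n$ pairs $(v,s)$ and some $\sigma\in\Sigma_v$. By Lemma 4.1, the pairs $(\Delta_k,s(g_k-\sigma))$ of the corresponding cuts fulfill the assumptions of Lemma 4.2. The bound follows with $\tau_v\le\tau$ and $\kappa/\alpha=20m^3\Lambda/\varepsilon$. ∎

For fixed rank, the bound is polynomial in $n$, $m$ and $\Lambda R/\varepsilon$. It does not depend on the demands or on the number of integer variables.

## 5. A matching lower bound

We now construct hard instances on a given network, without adding or removing arcs. The aim is a family of scenarios each of which is violated only on a small ball of controls.

Fix a node $v$ with $\tau_v\ge1$. For $\rho\in\mathbb R^{E_v}_{>0}$, let $j=j(\rho)$ be the unit flow from Lemma 3.1 and $g=g(\rho)$ its signature. For $\xi\in\mathbb R^{\mathcal K}$, there is a unique circulation $\delta(\xi)$ such that $w(\xi):=(\rho_a\delta_a(\xi))_{a\in E_v}$ satisfies

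$$
\delta'^Tw(\xi)=\operatorname{sig}(\delta')^T\xi\quad\text{for all circulations }\delta'\text{ of }\mathcal G_v.\tag{10}
$$

The map $w$ is linear with kernel $L_v^\perp$, and $j^Tw(\xi)=0$ by (4). For a route with incidence vector $\chi$ and signature $\sigma$, the choice $\delta'=\chi-j$ gives

$$
g^T\xi=\sigma^T\xi-\chi^Tw(\xi).\tag{11}
$$

**Definition 5.1.** A subspace $W\subseteq\mathbb R^{\mathcal K}$ is *curved* for $\rho$ if, for every nonzero $\xi\in W$, there is a pipe $a\in E_v$ with $j_aw_a(\xi)\ne0$.

**Lemma 5.2.** *Each of the following is achieved by some $\rho>0$ and some subspace $W$ that is curved for $\rho$.*

*(i) $\dim W=\tau_v$.*

*(ii) $W\perp g$ and $\dim W\ge\tau_v-1$, with $\dim W=\tau_v$ if $\Sigma_v\not\subseteq L_v$.*

*(iii) $W\perp g$ and $\dim W=1$, provided that $\sigma,-\sigma\in\Sigma_v$ for some $\sigma\ne0$.*

*Proof.* Set $\rho_a=1$ on a given route and let all other $\rho_a$ tend to infinity. Since $\sum_a\rho_aj_a^2\le m$, the flow $j(\rho)$ converges to this route. Every pipe of $E_v$ lies on a route, so none of the rational functions $\rho\mapsto j_a(\rho)$ vanishes identically. Hence there is $\rho>0$ with $j_a\ne0$ for all $a\in E_v$. For this $\rho$, every $W$ with $W\cap L_v^\perp=\{0\}$ is curved.

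For (i), take $W=L_v$. For (ii), take a complement of $g^\perp\cap L_v^\perp$ in $g^\perp$. Its dimension is $\dim(L_v+\mathbb Rg)-\dim(\mathbb Rg)\ge\tau_v-1$. If $\Sigma_v\not\subseteq L_v$, then $g\notin L_v$ because $\Sigma_v\subseteq g+L_v$, and the dimension is $\tau_v$.

For (iii), the above limits show that $g(\rho)^T\sigma$ takes both signs, and hence also the value zero. Move from a zero to a point with nonzero value by changing one coordinate at a time. This yields $\rho,\rho'$ that differ only at one pipe $a$, with $g(\rho)^T\sigma=0\ne g(\rho')^T\sigma$.

If $j_a(\rho)=0$, then $j(\rho')=j(\rho)$ by (4). If $w_a(\sigma)=0$ for $\rho$, then $w(\sigma)$ is the same for $\rho'$ by (10), and so is $g^T\sigma$ by (11). Both are impossible, so $W=\mathbb R\sigma$ is curved for $\rho$. ∎

**Lemma 5.3.** *Let $W$ be curved for $\rho$, with $k:=\dim W\ge1$. Then there are a number $t>0$, a cube $X=[-\beta,\beta]^k$, an affine map $z\mapsto\Delta(z)$ from $X$ to $[0,1]^{\mathcal K}$ whose linear part has range $W$, a closed ball $\Theta\subset\mathbb R^{k+1}$, and an affine family of scenarios $u(\vartheta)$, $\vartheta\in\Theta$, with common demands, such that*

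$$
\pi_v\big(p,\Delta(z);u(\vartheta)\big)=p+g^T\Delta(z)-1/t+tF(z,\vartheta).\tag{12}
$$

*Here, $F$ is smooth and has the following properties on $X\times\Theta$.*

*(a) $-I\preceq\nabla_z^2F\preceq-\frac14I$.*

*(b) $F(z,\cdot)$ is quasiconvex for every $z$.*

*(c) For all $z\in X$ and $\zeta\in[0,1]$, there is $\vartheta\in\Theta$ with $\nabla_zF(z,\vartheta)=0$ and $F(z,\vartheta)=\zeta$.*

*Proof.* **Base state.** By (4), the numbers $\rho_aj_a$ are differences of a node potential on $\mathcal G_v$. Perturb this potential slightly so that its values are pairwise distinct. After scaling, we obtain potential differences $h^0$ with $h_a^0\ne0$ and $j_ah^0_a\ge0$ for all $a\in E_v$, and with $j^Th^0=1$. Put $q_a^0:=2h_a^0/\rho_a$ on $E_v$ and $q^0_a:=0$ on all other arcs. Let $d$ be the net inflow of $q^0$.

The bilinear form $\langle\xi,\xi'\rangle:=\sum_a(j_a/h^0_a)\,w_a(\xi)w_a(\xi')$ is positive definite on $W$, because $W$ is curved. Let the columns $B_i$ of $B$ be an orthonormal basis of $W$ for this form. Put $\Delta^0:=(\frac12,\dots,\frac12)$, $b_i:=\langle\Delta^0,B_i\rangle$ and $\Delta(z):=\Delta^0+Bz$. Choose $\beta>0$ such that $\Delta(X)\subseteq[0,1]^{\mathcal K}$.

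**Scenarios.** For $\vartheta=(\theta,\eta)\in\mathbb R^k\times\mathbb R$, let $e:=w(\Delta(\theta))$ and

$$
\lambda_a(\vartheta):=\frac{h_a^0/t+e_a-t\eta h_a^0}{\varphi(q_a^0)}\quad(a\in E_v).
$$

All other pipes get $\lambda_a:=1$. The coefficients are affine in $\vartheta$. On any fixed ball $\Theta$, they are positive for small $t>0$.

We look for the flow on $E_v$ in the form $q^0+t\delta$ with a circulation $\delta$, and we write $s_a:=\rho_a\delta_a$. As long as no flow changes its sign, the pressure loss on $a$ is

$$
\Big(\frac{h_a^0}t+e_a-t\eta h_a^0\Big)\Big(1+\frac{ts_a}{2h_a^0}\Big)^2=\frac{h_a^0}t+e_a+s_a+t\Phi_a,
$$

where $\Phi_a$ is a polynomial in $(t,\vartheta,s_a)$ with

$$
\Phi_a\big|_{t=0}=\frac{s_a^2/4+e_as_a}{h_a^0}-\eta h_a^0.
$$

Since $h^0$ is orthogonal to all circulations, (2) becomes

$$
\delta'^T(e+s+t\Phi)=\operatorname{sig}(\delta')^T\Delta(z)\quad\text{for all circulations }\delta'.
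$$

At $t=0$, this is a nonsingular linear system for $\delta$, with solution $s=w(B(z-\theta))$. By the implicit function theorem and compactness, it has a solution that is smooth in $(t,z,\vartheta)$ near $\{0\}\times X\times\Theta$. For small $t>0$, no flow changes its sign. By uniqueness, $q^0+t\delta$ is then the physical flow on $E_v$.

We have $j^Te=j^Ts=0$ by (4). Thus, (1) yields (12) with $F=F_t:=-j^T\Phi$. As $t\to0$, the function $F_t$ converges in $C^2(X\times\Theta)$ to

$$
F_0(z,\theta,\eta)=\eta-\tfrac14\|z-\theta\|^2-(b+\theta)^T(z-\theta).
$$

**Choice of $\Theta$ and $t$.** Let $T_{t,z}(\vartheta):=(\nabla_zF_t,F_t)(z,\vartheta)$. Since $\nabla_zF_0=-\frac12(z+\theta)-b$, the map $T_{0,z}$ is a homeomorphism of $\mathbb R^{k+1}$, and its inverse is jointly continuous in $z$ and its argument. Choose $\Theta$ such that it contains $T_{0,z}^{-1}(\omega)$ for all $z\in X$ and $\|\omega\|\le2$.

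For small $t$, we have $\|T_{t,z}-T_{0,z}\|\le1$ on $\Theta$ for all $z\in X$. Then

$$
\omega\mapsto(0,\zeta)+\omega-T_{t,z}\big(T_{0,z}^{-1}(\omega)\big)
$$

maps the ball of radius $2$ into itself. A fixed point, which exists by Brouwer's theorem, gives (c). Property (a) holds for small $t$ because $\nabla_z^2F_0=-\frac12I$.

For (b), consider a unit direction $(\dot\theta,\dot\eta)$ in which the first derivative of $F_0$ vanishes at some point. Then $\dot\theta\ne0$, since $\partial_\eta F_0=1$, and the second derivative in this direction is $\frac32\|\dot\theta\|^2>0$. By compactness, the same implication holds for $F_t$ if $t$ is small. Hence $F_t(z,\cdot)$ attains its maximum over any segment of $\Theta$ at an endpoint. ∎

**Proposition 5.4.** *Let $W$ be curved for $\rho$, with $k:=\dim W\ge1$. Then there are pressure bounds, demands $d$, a polytope $Z\subset\mathbb R\times[0,1]^{\mathcal K}$ and constants $\Lambda,c>0$ with the following properties.*

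*(i) Let $C=0$ and let $\varepsilon$ be sufficiently small. Consider a randomized algorithm that $\varepsilon$-solves (P) with probability at least $2/3$ for every polytope $\mathcal U$ with demands $d$ and ratio bound $\Lambda$, and for every exact oracle. It makes at least $c\,\varepsilon^{-k/2}$ calls in the worst case.*

*(ii) For some $\mathcal U$ with a single scenario, $\{x\in Z:H(x)\le0\}$ is not convex.*

*If $W\perp g$, the root pressure is fixed.*

*Proof.* With the objects from Lemma 5.3 and any constant $p_0$, let $Z$ consist of the points

$$
x(z):=\big(p_0-g^T\Delta(z),\,\Delta(z)\big),\qquad z\in X.
$$

The first component is constant if $W\perp g$. Put $\overline\pi_v:=p_0-1/t$, so that $V_{v,+1}(x(z);u(\vartheta))=tF(z,\vartheta)$. By compactness, we can choose all other pressure bounds such that they hold on $X\times\Theta$, and $\Lambda$ such that it is valid on $u(\Theta)$. A large $p_0$ makes all pressures positive.

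Let $\mu:=2\sqrt{\varepsilon/t}\le1$, and let $z_1,\dots,z_N$ be a maximal subset of $X$ with pairwise distances at least $\mu$. Every point of $X$ is within distance $\mu$ of some $z_i$, so $N\ge(\beta/\mu)^k$. By (c) and (a), there are $\vartheta_i\in\Theta$ with

$$
\mu^2-\tfrac12\|z-z_i\|^2\le F(z,\vartheta_i)\le\mu^2-\tfrac18\|z-z_i\|^2\quad\text{for all }z\in X.\tag{13}
$$

Define the polytopes

$$
\mathcal U_0:=\operatorname{conv}\{u(\vartheta_l):1\le l\le N\},\qquad\mathcal U_i:=\operatorname{conv}\{u(\vartheta_l):\|z_l-z_i\|\ge3\mu\}\quad(1\le i\le N).
$$

A ball of radius $3\mu$ contains at most $7^k$ of the points $z_l$. Hence the sets $\mathcal U_i$ are nonempty for small $\varepsilon$.

For $\mathcal U_0$, (13) gives $H\ge t\mu^2/2=2\varepsilon$ on all of $Z$. The only correct output is to report infeasibility. For $\mathcal U_i$, every generating scenario satisfies $F(z_i,\vartheta_l)<0$ by (13). By (b), this extends to their convex hull. Thus, $x(z_i)$ is feasible, and reporting infeasibility is wrong.

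Fix an exact oracle for $\mathcal U_0$. Let the oracle for $\mathcal U_i\subseteq\mathcal U_0$ give the same answer whenever that answer lies in $\mathcal U_i$, and any exact answer otherwise. By Carathéodory's theorem, each point of $\mathcal U_0$ is a convex combination of at most $k+2$ scenarios $u(\vartheta_l)$. It therefore lies in all but at most $(k+2)7^k$ of the sets $\mathcal U_i$.

Suppose that the algorithm makes at most $T$ calls. For each outcome of its random choices, the runs on $\mathcal U_0$ and $\mathcal U_i$ coincide for all but at most $(k+2)7^kT$ indices $i$. For some $i$, they thus differ with probability at most $(k+2)7^kT/N$. Correctness requires this probability to be at least $1/3$, which proves (i).

For (ii), take $\mu\le\min\{1,\beta/3\}$ and one scenario as in (13) with center $0$. Then $x(0)$ is infeasible, while $x(z)$ and $x(-z)$ are feasible for $\|z\|=3\mu$. ∎

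**Theorem 5.5.** *On every network of rank $\tau\ge1$, the worst-case number of oracle calls needed to $\varepsilon$-solve (P) has order $\varepsilon^{-\tau/2}$. The upper bound holds for all data. The lower bound holds in the setting of Proposition 5.4(i), where the root pressure may vary over $Z$. It holds with a fixed root pressure if some node $v$ with $\tau_v=\tau$ has $\Sigma_v\not\subseteq L_v$.*

*Proof.* Combine Theorem 4.3 with Lemma 5.2(i), (ii) and Proposition 5.4. ∎

The last condition is met, for example, if $v$ is separated from the root by a compressor that lies on no cycle.

## 6. The networks with generalized convex constraints

We now fix the root pressure, as in [8, 10]. The $f^\circ$-pseudoconvex and $f^\circ$-quasiconvex functions used in [8] are quasiconvex, i.e., they have convex sublevel sets [3]. The next theorem therefore also limits the scope of these notions.

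**Theorem 6.1.** *For a network with fixed root pressure $p$, the following are equivalent.*

*(a) The network is coherent.*

*(b) For every scenario and every node $v$, both $\pi_v$ and $-\pi_v$ are quasiconvex in $\Delta$.*

*(c) For all pressure bounds and all $\mathcal U$, the set $\{\Delta:H(p,\Delta)\le0\}$ is convex.*

*(d) This set is always a polyhedron described by at most $2n$ inequalities.*

*(e) For all data, (P) can be $\varepsilon$-solved with $O(n^2\log(2+nR/\varepsilon))$ oracle calls.*

*If the network is not coherent, there are data with a fixed root pressure that require $\Omega(\varepsilon^{-\max\{1,\tau-1\}/2})$ calls.*

*Proof.* Assume (a) and write $\Sigma_v\subseteq\{0,\sigma_v\}$. By Lemma 3.2(i), $\pi_v$ is a nondecreasing function of $\sigma_v^T\Delta$ in each scenario. This gives (b), which implies (c). Moreover, the robust bounds at $v$ restrict $\sigma_v^T\Delta$ to an intersection of closed intervals. This gives (d), which also implies (c).

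For (e), cover $[-R,R]^{\mathcal K}$ by closed cubes of side length $\varepsilon/(2n)$. For each cube, select a cheapest point of $Z$ whose controls lie in it, if there is one. The selected points form a set $S$ with at most $(1+4nR/\varepsilon)^n$ elements. If (P) is feasible, then, by Lemma 3.2(i), $S$ contains a point $(x^*,y^*)$ with $H(x^*)\le\varepsilon/2$ whose cost is at most the optimal value.

We query strong centerpoints, cf. [1]. Consider the $2n+1$ functions $C$ and $\pm\sigma_v^T\Delta$. Call a point of $S$ *high* for one of them if fewer than $|S|/(2n+1)$ points of $S$ have at least its value. Each function has fewer than $|S|/(2n+1)$ high points. So some $(x,y)\in S$ is high for none of them. We call the oracle at $x$, obtain $u$, and distinguish two cases.

- If $V(x;u)\le\varepsilon/2$, then $H(x)\le\varepsilon$. We store $(x,y)$ and delete from $S$ all points of at least its cost.
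- Otherwise, $V_{v,s}(x;u)>\varepsilon/2$ for some $(v,s)$. We delete all points whose controls $\Delta'$ satisfy $s\sigma_v^T\Delta'\ge s\sigma_v^T\Delta$. All of them have $H>\varepsilon/2$.

Each step deletes at least a fraction $1/(2n+1)$ of $S$. Repeating it empties $S$ within the number of calls stated in (e). The point $(x^*,y^*)$ can only be deleted in the first case. It is hence correct to return the cheapest stored point, or to report infeasibility if there is none.

Now let the network not be coherent, with distinct nonzero $\sigma,\sigma'\in\Sigma_v$. Then $\sigma-\sigma'\in L_v$, so $\tau_v\ge1$. If $\tau\ge2$, we apply Lemma 5.2(ii) at a node of maximal rank. If $\tau=1$ and $\Sigma_v\not\subseteq L_v$, we apply it at $v$. In the remaining case, $\sigma$ and $\sigma'$ lie on the line $L_v$, so $\sigma'=-\sigma$ and Lemma 5.2(iii) applies.

In all cases, we obtain a curved subspace $W\perp g$ of dimension at least $\max\{1,\tau-1\}$. Proposition 5.4 gives the lower bound and refutes (c) and (e). ∎

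**Corollary 6.2.** *Coherence can be decided in polynomial time.*

*Proof.* The spaces $L_v$ are computed from fundamental cycles, and $\Sigma_v\subseteq L_v$ can be tested on a single route. A node with $\tau_v=0$ has only one signature. If $\tau_v\ge2$, or if $\tau_v=1$ and $\Sigma_v\not\subseteq L_v$, the network is not coherent by Lemma 5.2(ii), Proposition 5.4(ii) and Theorem 6.1.

Otherwise, pick a compressor $a$ in the support of the line $L_v$. Two nonzero signatures occur exactly if $r$–$v$ paths in $\mathcal G/(\mathcal K\setminus\{a\})$ traverse $a$ in both directions. This amounts to two instances of the undirected two-disjoint-paths problem, which is solvable in polynomial time [16]. ∎

**Example 6.3.** Networks without compressors on cycles, as in [10], are coherent. So is a network with a single compressor whose tail is the root, which is the configuration analyzed in [8, Section 5].

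This position of the root is a restriction, because the pressure is fixed there. Take pipes $(r,v_1)$, $(r,v_2)$, $(v_1,v)$, $(v_2,v)$ and one compressor $(v_1,v_2)$. Then $\Sigma_v=\{0,1,-1\}$. Thus, a single compressor on a cycle does not by itself guarantee generalized convexity.

## 7. An example with many compressors on cycles

A chain of cycles can have arbitrarily large rank. For box uncertainty, the exponential dependence on the rank can nevertheless be avoided in the following class, and no oracle is needed.

**Assumption 7.1.** No two cycles share an arc, and each cycle contains at most one compressor. The root pressure is fixed. All $\lambda_a$ and all $d_v$ with $v\ne r$ vary independently in intervals, and the root balances the demand. Each control ranges independently over finitely many disjoint compact intervals. The cost is a sum of functions of single controls that are affine on each of these intervals. All data are rational.

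Let $\Pi$ be an upper bound on the absolute values of the controls and on the widths $\overline\pi_v-\underline\pi_v$.

**Theorem 7.2.** *Under Assumption 7.1, (P) can be $\varepsilon$-solved in time polynomial in the input size and $\Pi/\varepsilon$. Deciding exact feasibility is NP-hard, even with one interval per control and a single uncertain parameter.*

*Proof.* **Decomposition.** Every block of $\mathcal G$ is a bridge or a cycle. For $v\ne r$, let $B$ be the last block on the way from $r$ to $v$, and let $w$ be its node closest to $r$. The difference $\pi_v-\pi_w$ depends only on the demands and on the coefficients and the control in $B$.

This difference is nonincreasing in the demands, cf. [17]. Indeed, raise some demands, and suppose that the set $S$ of nodes of $B$ at which $\pi-\pi_w$ increases is nonempty. Every arc of $B$ between $S$ and its complement is then a pipe whose flow out of $S$ increases. This is impossible, because the total demand in and behind $S$ has not decreased.

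Since different blocks have independent coefficients, the extreme pressures $P_v^+:=\max_{\mathcal U}\pi_v$ and $P_v^-:=\min_{\mathcal U}\pi_v$ satisfy

$$
P_v^\pm=P_w^\pm+f_v^\pm.
$$

Here, $f_v^+$ is the maximum of $\pi_v-\pi_w$ over $\lambda$ at the smallest demands, and $f_v^-$ is its minimum at the largest demands. Both depend only on the control in $B$, if there is one. They are $1$-Lipschitz by Lemma 3.2(i), applied with root $w$.

On a bridge, $f_v^\pm$ is explicit. On a cycle, parametrize the flows by the value $t$ of a circulation. The pressure drops $A_1(t,\lambda)$ and $A_2(t,\lambda)$ along the two $w$–$v$ paths are nondecreasing and nonincreasing in $t$, respectively. Hence the physical drop equals both $\max_t\min\{A_1,A_2\}$ and $\min_t\max\{A_1,A_2\}$. The two paths share no pipe, so the largest and the smallest drop are

$$
\max_t\min\Big\{\max_\lambda A_1,\max_\lambda A_2\Big\}\quad\text{and}\quad\min_t\max\Big\{\min_\lambda A_1,\min_\lambda A_2\Big\}.
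$$

Each is the value at which two explicit monotone piecewise quadratic functions cross. Bisection approximates it in polynomial time.

**Dynamic program.** Put $\gamma:=\varepsilon/(3n)$. Divide each control range into intervals of length $\gamma$ and keep a cheapest admissible value in each. For the kept values, approximate $f_v^\pm$ within $\gamma$ by multiples of $\gamma$, and let $\widetilde P_v^\pm$ be the resulting pressures. Call a choice of kept controls *acceptable* if

$$
\widetilde P_v^-\ge\underline\pi_v-2n\gamma\quad\text{and}\quad\widetilde P_v^+\le\overline\pi_v+2n\gamma\quad\text{for all }v.
$$

Rounding an optimal solution to kept values gives an acceptable choice of no larger cost. Every acceptable choice has $H\le3n\gamma=\varepsilon$.

Since $\widetilde P_w^-\le\widetilde P_w^++2n\gamma$, the state $(\widetilde P_w^-,\widetilde P_w^+)$ of a node $w$ takes $O((\Pi/\gamma+n)^2)$ values over acceptable choices. Given this state, the blocks that start at $w$ are independent. For each of them, we enumerate its kept controls, which determine the states of its other nodes. A recursion from the leaves to the root thus finds a cheapest acceptable choice, or shows that none exists, in polynomial time.

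**Hardness.** Let positive integers $a_1,\dots,a_N$ and $T\le A:=\sum_ia_i$ be an instance of Subset Sum. Take nodes $r=v_0,v_1,\dots,v_N$. Join $v_{i-1}$ to $v_i$ by a pipe and, in parallel, by a compressor followed by a pipe. Both pipes have the coefficient $a_i$, and the control is $\Delta_i=a_i\xi_i$ with $\xi_i\in[0,1]$. The only withdrawal is $Q\in[1,2]$ at $v_N$.

The two branches carry the flows $(Q\pm\xi_i/Q)/2$. The total pressure drop is therefore $\sum_ia_i(Q-\xi_i/Q)^2/4$, which increases in $Q$. Choose the bounds at $v_N$ such that this drop has to lie in $[(A-T)/4,\,A-7T/16]$, and make all other bounds redundant. With $S_1:=\sum_ia_i\xi_i$ and $S_2:=\sum_ia_i\xi_i^2$, robust feasibility means

$$
2S_1-S_2\le T\quad\text{and}\quad8S_1-S_2\ge7T.
$$

These inequalities imply $S_2\ge S_1$, so $\xi$ is binary, and then $S_1=T$. Conversely, every binary $\xi$ with $S_1=T$ satisfies them. ∎

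## 8. Conclusion

We determined how the position of additive compressors in a gas network governs the number of worst-case evaluations in robust control. If the root pressure may be a decision, this number has order $\varepsilon^{-\tau/2}$, and outer approximation with disjunctive linear cuts attains it. For a fixed root pressure, quasiconvexity for all data, polyhedrality and logarithmic complexity all hold on the same networks, namely the coherent ones.

Some questions remain. For a fixed root pressure on non-coherent networks with $\tau\ge2$ that do not meet the last condition of Theorem 5.5, we only locate the exponent between $(\tau-1)/2$ and $\tau/2$. The constants in Theorem 4.3 are large, and the method has not been tested numerically. Finally, our proofs do not cover flow bounds or multiplicative compressor models.
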